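\documentclass[aps,pra,notitlepage,onecolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\gate}[1]{\textup{\textsc{#1}}}
\newcommand{\maj}{\gate{maj}}
\newcommand{\add}{\gate{add}}
\newcommand{\nand}{\gate{nand}}
\newcommand{\den}{\gate{den}}
\newcommand{\enand}{\gate{enand}}
\newcommand{\lift}{\gate{lift}}
\newcommand{\projlsb}{\gate{projlsb}}
\newcommand{\projmsb}{\gate{projmsb}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Reliable ternary computation below noise $1/6$: a short proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
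Tan, Ho and Chuang showed that formulas over five explicit two-input gates reliably compute every ternary function, given exact inputs, when the gates suffer independent symmetric noise of strength $\varepsilon<1/6$. Their proof rests on a quartic Lyapunov function checked by cylindrical algebraic decomposition. We give a short proof, checkable by hand, for the same gates and the same range of $\varepsilon$. The denoising gate preserves an order on distributions, so its iterates can be squeezed between two monotone sequences with a common limit. We also give a short proof of their other theorem, that pseudo-additive $q$-ary functions can be computed reliably below their threshold for majority gates of odd fan-in.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Von Neumann discovered that gates which fail with a small fixed probability can still carry out arbitrarily long computations \cite{vN}. For Boolean formulas, the tolerable noise was later determined by Hajek and Weller for fan-in three \cite{HW} and by Evans and Schulman for odd fan-in \cite{ES}. For fan-in two it is $(3-\sqrt7)/4$, by work of Evans and Pippenger \cite{EP} and Unger \cite{Unger}. The positive halves of these results have two steps:
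\begin{enumerate}
\item show that repeated denoising brings any signal leaning towards a logical value into a standard form for that value;
\item show that a computation gate, given signals in standard form, produces a signal leaning the right way.
\end{enumerate}

Tan, Ho and Chuang \cite{THC} carried this scheme to alphabets of size $q>2$ with independent symmetric gate noise. Our main subject is their universality theorem \cite[Theorem~2]{THC}: two-input ternary gates compute every ternary function reliably for $\varepsilon<1/6$, with one character serving as an error flag. The difficulty is in the first step. Denoising is now a quadratic map of a triangle, and its orbits must be controlled all the way up to the threshold. In \cite[Lemma~16]{THC} this is done with a quartic Lyapunov function. Its decrease is a polynomial inequality in two coordinates and the noise parameter, which is verified by computer. We know of no other proof.

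The proof below keeps their gates and their construction, but needs no Lyapunov function. If the error flag is ranked \emph{between} the two logical characters, the denoising gate is nondecreasing in both inputs. A perfect signal can then only get worse under denoising. When $\varepsilon<1/6$, a suitable faint signal can only get better. Both tend to the same fixed-point, and so does everything between them. Table~\ref{tab:overview} compares the arguments.

\begin{table}[htb]
\caption{The steps of \cite{THC} and what replaces them.}
\label{tab:overview}
\begin{tabular}{|l|l|l|}
\hline
Step & In \cite{THC} & Here\\
\hline\hline
Ternary denoising & Computer-checked Lyapunov function & Two monotone orbits\\
\hline
Computing and lifting & Inequalities in $\varepsilon$ with square roots & Comparison of products of three probabilities\\
\hline
Majority denoising & Fixed-point count and basins of attraction & One lower bound on signal strength\\
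\hline
\end{tabular}
\end{table}

Several ingredients have antecedents. Squeezing between monotone orbits is a standard method for order-preserving maps; see the survey of Hirsch and Smith \cite{HS}. The denoising gate is the update rule of the undecided-state consensus dynamics \cite{AAE}, and Berenbrink, Biermeier and Hahn use the same order as we do to compare consensus times in a finite-population version of it \cite[Theorem~2]{BBH}. D'Amore, Clementi and Natale \cite{DCN} study a noisy version in which only one input of the rule is corrupted. Their map is different, but they too use the fact that the bias grows while many agents are undecided. Our contribution is to bring this order to the noisy gate and to find a lower barrier that works for all $\varepsilon<1/6$. No result of these papers is assumed.

In the model of Section~\ref{sec:definitions} (exact inputs, independent symmetric noise of the same strength at every gate), we prove both theorems of \cite{THC}, keeping their numbering:
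\begin{itemize}
\item Pseudo-additive functions are reliably computable below the threshold of \cite{THC} for majority gates of odd fan-in (Theorem~\ref{thm:pa}, in Section~\ref{sec:large}).
\item All ternary functions are reliably computable by two-input gates for $\varepsilon<1/6$ (Theorem~\ref{thm:main}, in Section~\ref{sec:ternary}).
\end{itemize}
The two sections are independent, so a reader who wants only the main theorem can skip Section~\ref{sec:large}. Section~\ref{sec:conclusion} describes the ternary denoiser beyond its threshold.

\section{Definitions and Framework}
\label{sec:definitions}

Write $[q]=\{0,\dots,q-1\}$, and let $U$ be the uniform distribution on $[q]$.

\begin{definition}[Noisy formulas]
A \emph{formula} is a rooted tree of gates whose leaves carry exact input variables. A variable may label many leaves. An \emph{$\varepsilon$-noisy} gate, $0\le\varepsilon<(q-1)/q$, outputs each wrong character with probability $\varepsilon/(q-1)$, independently of all other gates.
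\end{definition}

Thus noise acts on the output distribution of a gate by
\begin{equation}
\label{eq:noise}
p\longmapsto\theta p+(1-\theta)U,\qquad \theta=1-\frac{q\varepsilon}{q-1}\in(0,1].
\end{equation}
In particular it preserves strict inequalities between the probabilities of characters. For a fixed input, disjoint subformulas have independent outputs. Independent copies of a signal are therefore obtained by copying the subformula that produces it.

\begin{definition}[Reliability]
A formula computes $f:[q]^n\to[q]$, $n\ge1$, with \emph{margin} $\gamma$ if, on every input $x$, the probability of the output $f(x)$ exceeds that of each other character by at least $\gamma$. A class of functions is \emph{reliably computable} if all its members can be computed with one common margin $\gamma>0$.
\end{definition}

Margin $\gamma$ bounds the error probability by $\delta=(1-\gamma)(q-1)/q$. So it gives $\delta$-reliability in the sense of \cite{THC}, with $\delta<(q-1)/q$ independent of the function.

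\section{Large-alphabet computation}
\label{sec:large}

Fix $q\ge2$ and an odd $k\ge3$. The gate $\maj:[q]^k\to[q]$ returns the most frequent character among its inputs, with ties going to the one that appears first. It commutes with permutations of the alphabet. Moreover,
\begin{equation}
\label{eq:keep}
\text{if $\maj$ outputs $x$, it still does so after any input is changed to $x$.}
\end{equation}
Among the words in $[q]^k$ with exactly $\ell$ entries equal to $x$, let $c_\ell$ be the fraction on which $\maj$ does not output $x$. By \eqref{eq:keep}, $1=c_0\ge c_1\ge\dots\ge c_k=0$. The threshold condition of \cite{THC} is
\begin{equation}
\label{eq:threshold}
\varepsilon<\frac{q-1}{q}\,\frac{C-1}{C},\qquad\text{where}\quad
C=\frac{k}{q^{k-1}}\sum_{\ell=0}^{k-1}\binom{k-1}{\ell}(c_\ell-c_{\ell+1})(q-1)^{k-1-\ell}>0.
\end{equation}
(The terms with $\ell>k/2$ vanish.) Equivalently, $\theta C>1$.

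\subsection{Recovery threshold}

A signal \emph{encodes $x$ with strength $\lambda\in[0,1]$} if it is distributed as a character that is forced to be $x$ with probability $\lambda$ and is otherwise drawn from $U$. Its margin is $\lambda$.

\begin{lemma}[Majority restores strength]
\label{lem:maj}
Applied to $k$ independent encodings of $x$ of strength $\lambda$, the noisy $\maj$ gate gives an encoding of $x$ of some strength $h(\lambda)$. Under \eqref{eq:threshold}, there are $\kappa>1$ and $\gamma\in(0,1]$ such that $h(\lambda)\ge\min(\kappa\lambda,\gamma)$ for all $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
By symmetry, all wrong outputs are equally likely. With no input forced, the noiseless output is uniform. By \eqref{eq:keep}, forcing inputs cannot lower the probability of $x$, and forcing all of them raises it to $1$. This probability is thus at least $\lambda^k+(1-\lambda^k)/q$. Hence $h(0)=0$ and $h(\lambda)\ge\theta\lambda^k$.

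Each input is wrong with probability $\alpha=(1-\lambda)(q-1)/q$, so
\[
h(\lambda)=\theta\Bigl(1-\frac{q}{q-1}\sum_{\ell=0}^k\binom{k}{\ell}c_\ell(1-\alpha)^\ell\alpha^{k-\ell}\Bigr).
\]
Differentiating gives $h'(0)=\theta C>1$. Therefore $h(\lambda)\ge\kappa\lambda$ on $[0,\lambda_0]$ for some $\kappa>1$ and $\lambda_0\in(0,1]$. Take $\gamma=\theta\lambda_0^k$.
\end{proof}

\subsection{Computation threshold}

A function is \emph{pseudo-additive} if it has the form $\sum_i\sigma_i(x_i)\bmod q$, with each $\sigma_i$ constant or a permutation. Let $\mathcal A$ consist of the one-input permutation gates, a one-input constant gate, and $\add(x,y)=x+y\bmod q$. The \emph{clone} generated by $\mathcal A$ is the set of functions given by noiseless formulas over $\mathcal A$. It contains every pseudo-additive function.

\begin{theorem}[{\cite[Theorem~1]{THC}}]
\label{thm:pa}
Let $q\ge2$, let $k\ge3$ be odd, and assume \eqref{eq:threshold}. Then the clone generated by $\mathcal A$ is reliably computable by $\varepsilon$-noisy gates from $\mathcal A\cup\{\maj\}$.
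\end{theorem}

\begin{proof}
Given independent encodings of strengths $\lambda,\mu\ge\gamma$, the noisy constant, permutation and addition gates encode the correct value with strengths $\theta$, $\theta\lambda$ and $\theta\lambda\mu$. The last holds because a sum with an independent uniform summand is uniform. All three strengths are at least $\theta\gamma^2$.

Choose $N$ with $\kappa^N\theta\gamma^2\ge\gamma$. By Lemma~\ref{lem:maj}, a complete $\maj$ tree of depth $N$, fed with independent copies, brings such a signal back to strength at least $\gamma$. Insert one after each gate of a formula over $\mathcal A$. The leaves have strength $1$, so by induction the output has margin at least $\gamma$.
\end{proof}

\section{Universal ternary computation with an error flag}
\label{sec:ternary}

We now take $q=3$ and the five gates of \cite{THC}, listed in Table~\ref{tab:gates}. Each input is projected to two bits, the computation is done on bits with `2' as an error flag, and two output bits are lifted to a ternary answer. We treat these stages in turn and assemble them in Section~\ref{ssec:proof}.

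\begin{theorem}[{\cite[Theorem~2]{THC}}]
\label{thm:main}
For each $0\le\varepsilon<1/6$ there is $\gamma>0$ such that every function $f:[3]^n\to[3]$ is computed with margin $\gamma$ by a formula of $\varepsilon$-noisy $\projlsb$, $\projmsb$, $\den$, $\enand$ and $\lift$ gates.
\end{theorem}

\begin{table}[htb]
\caption{The five gates. Rows give the first input $x$ and columns the second input $y$.}
\label{tab:gates}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|ccc|ccc|ccc|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{\projlsb}&\multicolumn{3}{c|}{\projmsb}&\multicolumn{3}{c|}{\den}&\multicolumn{3}{c|}{\enand}&\multicolumn{3}{c|}{\lift}\\
$x\backslash y$ &0&1&2 &0&1&2 &0&1&2 &0&1&2 &0&1&2\\
\hline
0 &0&2&0 &0&0&2 &0&2&0 &1&1&2 &0&1&0\\
1 &2&1&2 &0&0&2 &2&1&1 &1&0&0 &2&1&2\\
2 &0&2&0 &2&2&1 &0&1&2 &2&0&2 &2&1&0\\
\hline
\end{tabular}
\end{table}

Fix $\varepsilon\in[0,1/6)$, so that $\theta=1-3\varepsilon/2$ satisfies $3/4<\theta\le1$. Distributions are points $p=(p_0,p_1,p_2)$ of the probability simplex, and neighborhoods are taken within the simplex. The two logical values correspond to the regions
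\[
\R^{(0)}=\{p:p_0>p_1\},\qquad \R^{(1)}=\{p:p_1>p_0\}.
\]

\subsection{Projecting gates}
\label{ssec:proj}

The diagonals of Table~\ref{tab:gates} show that $\projmsb(x,x)$ and $\projlsb(x,x)$ are the high and low binary digits of $x$. If such a digit equals $i$, then by \eqref{eq:noise} the noisy gate has its output distribution in $\R^{(i)}$.

\subsection{Denoising threshold}

Let $p'=\D(p)$ be the output distribution of the noisy $\den$ gate on two independent inputs with distribution $p$. The noiseless gate outputs $i\in\{0,1\}$ with probability $p_i^2+2p_ip_2$. Hence
\begin{equation}
\label{eq:D}
p_0'=\theta p_0(2-p_0-2p_1)+\frac\varepsilon2,\qquad
p_1'=\theta p_1(2-p_1-2p_0)+\frac\varepsilon2,
\end{equation}
or equivalently
\begin{equation}
\label{eq:affine}
p_i'=\theta(1+p_2)\,p_i+\Bigl(\frac\varepsilon2-\theta p_0p_1\Bigr)\qquad(i=0,1).
\end{equation}
Subtracting gives
\begin{equation}
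\label{eq:gap}
p_0'-p_1'=\theta(1+p_2)(p_0-p_1).
\end{equation}

Write $p\preceq r$ if $p_0\le r_0$ and $p_1\ge r_1$. The key fact is that
\begin{equation}
\label{eq:mono}
p\preceq r\quad\Longrightarrow\quad\D(p)\preceq\D(r).
\end{equation}
Indeed, \eqref{eq:D} gives $\partial p_i'/\partial p_i=2\theta p_2\ge0$ and $\partial p_i'/\partial p_{1-i}=-2\theta p_i\le0$ for $i=0,1$. So along the segment from $p$ to $r$, the coordinate $p_0'$ cannot fall and $p_1'$ cannot rise.

\begin{lemma}[Convergence of denoising]
\label{lem:den}
There is a distribution $P_0=(a,b,c)$ with
\begin{equation}
\label{eq:abc}
a>\tfrac13>c\ge b
\end{equation}
such that $\D^m\to P_0$ uniformly on compact subsets of $\R^{(0)}$ as $m\to\infty$. Likewise $\D^m\to P_1=(b,a,c)$ uniformly on compact subsets of $\R^{(1)}$.
\end{lemma}

\begin{proof}
The map $\D$ commutes with exchanging $p_0$ and $p_1$, so it suffices to treat $\R^{(0)}$.

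\emph{There is at most one fixed-point in $\R^{(0)}$.} Let $(a,b,c)$ be fixed, with $a>b$. Then \eqref{eq:gap} gives $\theta(1+c)=1$, after which \eqref{eq:affine} gives $\theta ab=\varepsilon/2=(1-\theta)/3$. Thus
\begin{equation}
\label{eq:fixed}
c=1/\theta-1,\qquad a+b=1-c,\qquad 3ab=c.
\end{equation}
These equations determine $c$ and the pair $a>b$. They also imply \eqref{eq:abc}: we have $c<1/3$ since $\theta>3/4$, then $a>(1-c)/2>1/3$, and then $c=3ab\ge b$.

\emph{Two monotone orbits converge to such a point.} Put
\[
T=(1,0,0),\qquad L_t=\bigl(\tfrac13+t,\ \tfrac13-t,\ \tfrac13\bigr)\quad\text{for } 0<t\le\tfrac43-\tfrac1\theta .
\]
This range of $t$ is nonempty because $\theta>3/4$. Since $T$ is the greatest distribution, $\D(T)\preceq T$. By \eqref{eq:affine}, the first two coordinates of $\D(L_t)$ are
\[
\tfrac13+\theta\bigl(\tfrac43+t\bigr)t\qquad\text{and}\qquad\tfrac13-\theta\bigl(\tfrac43-t\bigr)t .
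\]
As $\theta(\frac43-t)\ge1$, we get $L_t\preceq\D(L_t)$. By \eqref{eq:mono}, the sequence $\D^m(L_t)$ is nondecreasing and the sequence $\D^m(T)$ is nonincreasing. So both converge, and by continuity their limits are fixed-points. Both limits are $\succeq L_t$, hence lie in $\R^{(0)}$, hence are one and the same point $P_0$. For every $p\succeq L_t$ we have
\[
\D^m(L_t)\preceq\D^m(p)\preceq\D^m(T).
\]
Therefore $\D^m\to P_0$ uniformly on $\{p:p\succeq L_t\}$.

\emph{Every orbit in $\R^{(0)}$ gets above some $L_t$.} By \eqref{eq:gap}, $\D$ maps $\R^{(0)}$ into itself. In this region $p_1(2-p_1-2p_0)<1/3$, since the left side is either $0$ or less than $p_1(2-3p_1)\le1/3$. So by \eqref{eq:D}, an orbit has $p_1<\theta/3+\varepsilon/2=1/3$ at all times $m\ge1$. It cannot have $p_2\ge1/3$ at all those times, for then \eqref{eq:gap} would multiply $p_0-p_1$ by at least $4\theta/3>1$ at every step. Hence at some time $m$ both $p_1$ and $p_2$ are below $1/3$, and so $p_0>1/3>p_1$.

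These inequalities are strict, so $\D^m$ sends a whole neighborhood of the starting point into $\{p:p\succeq L_t\}$ for some small $t$. The convergence is therefore locally uniform on $\R^{(0)}$, and so uniform on compact subsets.
\end{proof}

Solving \eqref{eq:fixed} recovers the values $a,b=\bigl(1-3\varepsilon\pm\sqrt{(1-6\varepsilon)(1-2\varepsilon)}\bigr)/(2-3\varepsilon)$ found in \cite{THC}. We will need only \eqref{eq:abc}.

\subsection{Computation threshold}

\begin{lemma}
\label{lem:enand}
For $u,v\in\{0,1\}$, the noisy $\enand$ gate on independent inputs with distributions $P_u,P_v$ has its output distribution in $\R^{(\nand(u,v))}$.
\end{lemma}

\begin{proof}
By \eqref{eq:noise} we may ignore the noise. Table~\ref{tab:gates} gives
\[
\begin{array}{c|c|c}
(u,v)&\ \Pr[\text{correct bit}]\ &\ \Pr[\text{opposite bit}]\ \\
\hline
(0,0)&a^2+2ab&b^2+2bc\\
(1,1)&a^2+2ac&b^2+2ab\\
(0,1),\,(1,0)\ &ab+a^2+b^2&ab+c(a+b)
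\end{array}
\]
In the first two rows, compare term by term using $a>c\ge b$. In the last, $a^2+b^2\ge(a+b)^2/2>c(a+b)$, since $a+b>2/3>2c$.
\end{proof}

\subsection{Lifting gates}

\begin{lemma}
\label{lem:lift}
For $(u,v)\in\{(0,0),(0,1),(1,0)\}$, the noisy $\lift$ gate on independent inputs with distributions $P_u,P_v$ has $2u+v$ as its unique most likely output.
\end{lemma}

\begin{proof}
Again we may ignore the noise. Table~\ref{tab:gates} gives
\[
\begin{array}{c|c|c|c}
(u,v)\ &\Pr[0]&\Pr[1]&\Pr[2]\\
\hline
(0,0)&\ a^2+ac+c^2\ &\ ab+bc+b^2\ &\ ab+ac+bc\ \\
(0,1)&c^2+ac+ab&a^2+ac+ab&b^2+bc+bc\\
(1,0)&ab+bc+c^2&ab+bc+b^2&a^2+ac+ac
\end{array}
\]
In each row, the entry for $2u+v$ is the one beginning with $a^2$. Since $a>c\ge b$, it dominates the other two term by term, strictly in the first term.
\end{proof}

\subsection{Proving Theorem~\ref{thm:main}}
\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
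Lemmas~\ref{lem:enand} and~\ref{lem:lift} assert finitely many strict inequalities between continuous functions of the input distributions. So they remain true when $P_0,P_1$ are replaced by arbitrary members of small compact neighborhoods $B_0,B_1$ of these points. By compactness, Lemma~\ref{lem:lift} then holds with a common margin $\gamma>0$. Say that a signal \emph{carries} the bit $i$ if its distribution lies in $B_i$.

Consider the output distributions, with intended value $i$, of a noisy projecting gate on an exact input $(x,x)$, or of a noisy $\enand$ gate on independent signals carrying bits. They form a compact subset $K_i$ of $\R^{(i)}$. By Lemma~\ref{lem:den} there is an $N$ with $\D^N(K_i)\subseteq B_i$ for $i=0,1$. Hence a complete $\den$ tree of depth $N$, fed with independent copies of any such output, carries the intended bit. Both $\gamma$ and $N$ depend only on $\varepsilon$.

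Given $f$, write $f=2f_1+f_0$ with $f_1,f_0\in\{0,1\}$. Since $\nand$ is universal for Boolean functions, each $f_j$ is given by a $\nand$ formula in the binary digits of $x_1,\dots,x_n$. Replace its leaves by projecting gates and its $\nand$ gates by $\enand$ gates, and follow each of these gates by a $\den$ tree as above. By induction from the leaves, the resulting formula carries $f_j(x)$ on every input $x$. One $\lift$ gate applied to the formulas for $f_1$ and $f_0$ now computes $f$ with margin $\gamma$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The shorter analysis gives up nothing in the ternary construction. Starting from $\nand$ formulas of depth at most $d$, it produces depth at most $(d+1)(N+1)+1$, with $N$ independent of the function. By shrinking $B_0$ and $B_1$, the output distribution can be brought as close as desired to that of the noisy $\lift$ gate at the exact fixed-points.

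Monotonicity also shows that iterated denoising fails for $1/6\le\varepsilon<2/3$, a fact stated without proof in \cite{THC}. In that range, a fixed-point with $a\ne b$ would satisfy \eqref{eq:fixed} with $1/3\le c\le1$, giving $(a-b)^2=(1-c)^2-4c/3\le0$, a contradiction. On the line $p_0=p_1$, \eqref{eq:D} reads $1-3p_0'=\theta(1-3p_0)^2$. Since $\theta<1$ and $|1-3p_0|\le1$, the only fixed-point is $U$. The monotone orbits of the extreme distributions $(1,0,0)$ and $(0,1,0)$ must both tend to $U$, and they squeeze every other orbit. This is a statement about iterating $\den$. It does not decide whether other two-input ternary gates can tolerate more noise.

\end{document}
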